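# The limits of meta-solving for steepest descent and the size of the initial guesses that reach them

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-solving trains an initial guess on the error that remains after $k$ iterations of a solver. We study how large its advantage over supervised learning can be when the Jacobi method is given an exact line search and so becomes steepest descent. Our model is a screened 1D Poisson equation with Gaussian white-noise sources and limiting condition number $\kappa$, in exact arithmetic and in the limit of large dimension $N$. We construct initial guesses, common to all tasks, from which steepest descent comes arbitrarily close to the loss of conjugate gradients. No meta-solver with outputs in a subspace of dimension $o(N)$ does better, and supervised learning in this class gains nothing. We also determine how large the guess must be. For fixed $\kappa$, if its relative norm is at most $M=\exp\exp\Lambda$ with $\Lambda\ge1$, the best loss exceeds that of conjugate gradients by the factor $\exp\Theta(\min\{k,\frac k\Lambda\log(2+\frac k\Lambda)\})$, up to multiplicative constants. Thus a norm doubly exponential in $k$ is necessary and sufficient to come within a constant factor.

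## 1 Introduction

When similar linear systems are solved many times, their initial guesses can be learned. The paper *Gradient-based meta-solving and its applications to iterative methods for solving differential equations*, cited below as GBMS, trains the guess through the solver. Its Theorem 1 treats the 1D Poisson equation, the Jacobi method, and linear guesses $Wf$ of deficient rank. It shows that training through more iterations, up to the number used in testing, cannot increase the loss. In the experiments of GBMS, such training can also make the guess itself much less accurate: its Table 1(a) reports an initial error of 25.8, against 0.22 for supervised learning.

This raises two questions. How much can be gained by adapting the guess to the solver? How far from the solution must the guess be to realize the gain?

For a stationary solver, the guess changes the initial error but not the polynomial applied to it. With a line search, the guess also determines the step sizes, so a meta-solver can use it to prescribe the algorithm. We answer both questions for this solver on a model problem, over all meta-solvers whose outputs lie in a subspace of dimension $o(N)$. The initial guess alone can reduce the iteration count from order $\kappa\log(1/\varepsilon)$ to order $\sqrt\kappa\log(1/\varepsilon)$, and we compute the optimal limiting loss exactly. Our main result, Theorem 3, gives matching upper and lower bounds at fixed $\kappa$ on the trade-off between the loss and the norm of the guess. The required norms are enormous, so the construction describes the limit of the meta-solving objective and is not a practical solver.

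## 2 Meta-solving with a line search

### 2.1 Formulation

A task is to solve $Au=f$, where $A\in\mathbb R^{N\times N}$ is symmetric positive definite and $f$ is random. A meta-solver $\Psi$ produces $u^{(0)}=\Psi(f)$. The solver is steepest descent in exact arithmetic:

$$r_j=f-Au^{(j)},\qquad \beta_j=\frac{r_j^TAr_j}{\|r_j\|^2},\qquad u^{(j+1)}=u^{(j)}+\frac{r_j}{\beta_j}. \tag{1}$$

It stops if $r_j=0$. When $A$ has constant diagonal, this is the Jacobi method with exact line search. We call the $\beta_j$ *nodes*. The errors $e_j=u-u^{(j)}$ satisfy

$$e_j=p_j(A)e_0,\qquad p_j(x)=\prod_{i<j}(1-x/\beta_i),$$

and the energy $\|e_j\|_A^2=e_j^TAe_j$ is nonincreasing.

**Definition 1** (Rank, size and loss). *Let $\sigma^2=\mathbb E\|u\|_A^2$. A measurable meta-solver $\Psi$ has rank at most $d$ if its values lie in a fixed subspace of dimension $d$. Its size is $(\mathbb E\|\Psi(f)\|_A^2)^{1/2}/\sigma$, and its loss is $L_k(\Psi)=\mathbb E\|e_k\|_A^2/\sigma^2$.*

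This includes the low-rank linear maps of GBMS and any network whose last layer is linear with $d$ inputs. A constant meta-solver, as in MAML (Finn et al. (2017)), has rank at most one.

### 2.2 Related works

First, consider learned initial guesses. Um et al. (2020) train them through conjugate gradients (CG), and Sambharya et al. (2024) prove generalization bounds for warm starts of fixed-point iterations. Arisaka & Li (2023) show that the error after a fixed number of iterations can be a poor surrogate for the iteration count. The idea that an initialization can encode an algorithm appears in Finn & Levine (2018), who rely on a deep network as the inner model. Our inner problem is a given convex quadratic.

Second, consider steepest descent. Akaike (1959) proved that it eventually zigzags between two directions; see also Forsythe (1968) and Pronzato et al. (2006). Yu (2025) determined the essential infimum of its asymptotic rate over starting points. This rate is $1-\Theta(1/\kappa)$ when an eigenvalue lies near the middle of the spectrum. These are the closest results we know on what a starting point can achieve. They fix the starting point and let $k\to\infty$, whereas meta-solving chooses the starting point for a given $k$.

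Lastly, acceleration is well known if the steps may be changed. Young (1953) uses Chebyshev steps, Agarwal et al. (2021) give schedules that reproduce CG, and Gonzaga & Schneider (2016) insert short steps. We use Young's polynomial, but every step remains an exact line search. Oracle lower bounds such as those of Dereziński et al. (2026) do not allow a guess trained on $A$, and they do not distinguish steepest descent from CG.

## 3 The gain of meta-solving and its cost

### 3.1 Toy problem: 1D Poisson equations

We begin with the mechanism in fixed dimension. The proof is in Appendix A.

**Theorem 1** (An initial guess can prescribe the nodes). *Let $\mathbb E\|f\|^2<\infty$, let $a_1,\dots,a_k$ be distinct eigenvalues of $A$, and put $p(x)=\prod_i(1-x/a_i)$. There are vectors $\theta_\delta$ such that*

$$\mathbb E\|e_k-p(A)u\|^2\to0\qquad(\delta\to0).$$

*This holds for the constant meta-solver $\Psi(f)=\theta_\delta$ and, for almost every $w\in\mathbb R^N$, for the linear meta-solver $\Psi(f)=\theta_\delta w^Tf$.*

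Apply this with $k=N\ge2$ to the Poisson matrix $D_N=\operatorname{tridiag}(-1,2,-1)$ and the centered, normalized sources of GBMS. For the Jacobi method, the minimum loss over rank-one matrices $W$ is positive. With a line search, the infimum is zero. The rank constraint therefore no longer prevents the meta-solver from solving the whole task distribution to arbitrary accuracy.

### 3.2 The largest possible gain

From now on, fix $\kappa>1$ and ranks $1\le d_N=o(N)$, and take

$$A=I+\tfrac{\kappa-1}{4}D_N,\qquad f\sim\mathcal N(0,I). \tag{2}$$

This screened Poisson equation arises in an implicit step for the heat equation. Its eigenvalues are $x(i\pi/(N+1))$, $1\le i\le N$, where $x(\vartheta)=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\vartheta$. Put

$$\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad d\mu=\frac{\sqrt\kappa}{x}\frac{d\vartheta}{\pi}=\frac{\sqrt\kappa\,dx}{\pi x\sqrt{(x-1)(\kappa-x)}},\qquad J_k=\int\Big(1-\frac{2x}{\kappa+1}\Big)^{2k}d\mu .$$

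Here $\mu$ is a probability measure on $[1,\kappa]$. Let $\mathcal L_N(k,M)$ be the infimum of $L_k(\Psi)$ over meta-solvers of rank at most $d_N$ and size at most $M$. The next theorem is proved in Appendix B.

**Theorem 2** (Meta-solving reaches CG and stops there). *In the model (2), fix $k\ge1$ and let $N\to\infty$.*

1. *$\mathcal L_N(k,\infty)\to2\gamma^{2k}/(1+\gamma^{2k})$, and constant meta-solvers suffice. This is the limiting loss of $k$ steps of CG started at zero.*
2. *If $\Psi_N$ has rank at most $d_N$ and $L_0(\Psi_N)\le1$, then $L_k(\Psi_N)\to J_k$.*
3. *If (1) is replaced by the Jacobi method, the infimum of the loss over meta-solvers of rank at most $d_N$ tends to $J_k$.*

Part 2 covers the zero guess and optimal supervised learning. For $\kappa\ge3$ we have $\mu([1,2])\ge\frac12$, and hence

$$\tfrac12\big(1-\tfrac4{\kappa+1}\big)^{2k}\le J_k\le\big(1-\tfrac2{\kappa+1}\big)^{2k}.$$

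For large $\kappa$ and small $\varepsilon$, supervised learning thus needs $\Theta(\kappa\log(1/\varepsilon))$ iterations to reach loss $\varepsilon^2$. Meta-solving needs $\Theta(\sqrt\kappa\log(1/\varepsilon))$.

### 3.3 The size of the initial guess

We now state the main result. Its upper bound is proved in Appendix C and its lower bound in Appendix D.

**Theorem 3** (Trade-off between size and loss). *In the model (2), there are $c,C>0$, depending only on $\kappa$, with the following property. For $k\ge1$ and $M\ge e^e$, put*

$$\Lambda=\log\log M,\qquad H=\min\Big\{k,\ \frac k\Lambda\log\Big(2+\frac k\Lambda\Big)\Big\}.$$

*Then, for all sufficiently large $N$,*

$$c\,e^{cH}\gamma^{2k}\le\mathcal L_N(k,M)\le C\,e^{CH}\gamma^{2k}. \tag{3}$$

*A constant meta-solver achieves the upper bound.*

For example, fix $\kappa$ and let $k$ be large. The least size that comes within a sufficiently large constant factor of CG is $\exp\exp\Theta(k)$. For a small fixed $\eta>0$, the least size that gives loss $(\gamma e^{\eta})^{2k}$ is $\exp(k^{\Theta(1/\eta)})$.

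The lower bound has the following explanation. A nearly optimal polynomial has nodes spread over the spectrum, and most of them must be placed while the residual is almost an eigenvector. When the solver moves to a new node, it leaves behind a small component that grows back relative to the rest. Keeping that component negligible for $t$ steps costs a factor of order $t$ in $\log M$.

The constants in (3) depend on $\kappa$. The following bound, proved in Appendix E, is uniform.

**Theorem 4** (Moderate guesses give moderate gains). *There is an absolute constant $c>0$ with the following property. In the model (2), let $\kappa\ge100$, $0<\varepsilon\le1/\kappa$ and $M\ge1$. If $\liminf_N\mathcal L_N(k,M)\le\varepsilon^2$, then*

$$k\ge c\,\kappa\,\frac{\log^2(1/\varepsilon)}{\log(M/\varepsilon)}.$$

In this range, a guess of size $\varepsilon^{-b}$ improves the iteration count of supervised learning by a factor of at most $O(1+b)$.

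## 4 Conclusion

On the model (2), a line search changes the limiting value of low-rank meta-solving from nothing to the full acceleration of CG. Theorem 3 determines the size needed for each intermediate gain, up to constants in the exponent. Those constants depend on $\kappa$ and are not optimized, and we have not shown that Theorem 4 is tight. Our constructions use eigenvectors of $A$ and exact arithmetic. We do not claim that gradient-based training finds them. The lower bounds hold however the meta-solver is trained.

## A Proof of Theorem 1

Let $v_i$ be a unit eigenvector for $a_i$. Put $X_i=\delta^{-3^{k-i}}$ for $i\le k$, $X_{k+1}=0$, and $\theta_\delta=-A^{-1}\sum_iX_iv_i$. Then

$$r_0=f+\zeta\sum_iX_iv_i,\qquad \zeta=1\ \text{ or }\ \zeta=w^Tf.$$

Let $m=\|f\|+|\zeta|$. Constants below depend only on $A$ and $k$, and $\delta$ is small. All $p_j$ with $j\le k$ are bounded by a constant on the spectrum.

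We show by induction on $i=1,\dots,k+1$ that either $\|r_k\|\le Cm$ or

$$|p_{i-1}(a_l)|\ge c\quad(l\ge i),\qquad |\zeta X_lp_{i-1}(a_l)|\le Cm\quad(l<i). \tag{4}$$

For $i=1$, (4) is immediate. Suppose it holds for some $i\le k$, and let $C'$ be a large constant.

If $|\zeta|X_i\le C'm$, then $\|r_{i-1}\|=O(m)$. Since the energy is nonincreasing, $\|r_k\|=O(m)$.

Otherwise, the $v_i$-coefficient of $r_{i-1}$ has modulus at least $c|\zeta|X_i$, and the rest has norm at most $C(|\zeta|X_{i+1}+m)$. Since $X_{i+1}^2/X_i\le\delta$, we get

$$|\beta_{i-1}-a_i|\le C\frac{X_{i+1}^2+m^2/\zeta^2}{X_i^2},\qquad |\zeta X_ip_i(a_i)|\le C\Big(\delta|\zeta|+\frac{m^2}{|\zeta|X_i}\Big). \tag{5}$$

For large $C'$ and small $\delta$, the first bound is less than half the smallest distance between the $a_l$. So (4) holds for $i+1$.

For $i=k+1$, (4) itself gives $\|r_k\|\le Cm$. This bound therefore holds for every $f$.

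Now fix $f$ with $\zeta\ne0$. For small $\delta$, (5) holds for all $i$, and both right-hand sides tend to zero. Thus $r_k\to p(A)f$. By Fubini's theorem, almost every $w$ satisfies $\mathbb P(w^Tf=0,\ f\neq0)=0$, and the case $f=0$, $\zeta=0$ is trivial. Dominated convergence completes the proof. $\square$

## B Proof of Theorem 2

We first record classical facts about $\mu$. Since $x=\frac{\kappa-1}{4\gamma}|1-\gamma e^{i\vartheta}|^2$, the density $\sqrt\kappa/x$ is the Poisson kernel at $\gamma$. Hence $\int\cos n\vartheta\,d\mu=\gamma^n$. Integrating

$$\log|\cos\vartheta-\cos\varphi|=-\log2-2\sum_{n\ge1}\frac{\cos n\vartheta\cos n\varphi}{n} \tag{6}$$

gives

$$\int\log|1-x/\beta|\,d\mu=\log\gamma\qquad(1\le\beta\le\kappa). \tag{7}$$

For $\beta>\kappa$ the integral is at least $\log\gamma$, by monotonicity.

Let $Q_k(x)=2\cos k\vartheta/(\gamma^k+\gamma^{-k})$ be the Chebyshev polynomial normalized by $Q_k(0)=1$. It is $\mu$-orthogonal to $xq(x)$ whenever $\deg q<k$. Therefore

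$$\min_{\deg p\le k,\ p(0)=1}\int p^2d\mu=\int Q_k^2\,d\mu=\int Q_k\,d\mu=\frac{2\gamma^{2k}}{1+\gamma^{2k}}. \tag{8}$$

**Lemma 5.** *Fix $k$ and $\eta>0$. For any meta-solvers of rank at most $d_N$, with probability tending to one,*

$$\|p(A)e_0\|_A^2\ge(1-\eta)\,\sigma^2\int p^2d\mu\qquad\text{for all $p$ of degree at most $k$}.$$

*Proof.* Let $S$ be the output subspace, and let $\Pi$ be the $A$-orthogonal projector onto $S+AS+\dots+A^kS$. Then $\|p(A)e_0\|_A\ge\|(I-\Pi)p(A)u\|_A$. For $i\le k$,

$$\mathbb E\|\Pi A^iu\|_A^2\le\kappa^{2k}(k+1)d_N=o(N).$$

Also, $\langle A^iu,A^lu\rangle_A=f^TA^{i+l-1}f$ has mean $\operatorname{tr}A^{i+l-1}$ and variance $O(N)$, while $\sigma^2=\operatorname{tr}A^{-1}\sim N/\sqrt\kappa$. So the Gram matrix of the vectors $(I-\Pi)A^iu/\sigma$ converges in probability, uniformly in $S$, to the moment matrix of $\mu$. That matrix is positive definite, which gives the claim. $\square$

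*Proof of Theorem 2.* The lower bound in part 1 follows from Lemma 5 and (8). For the upper bound, apply Theorem 1 to eigenvalues that converge to the zeros of $Q_k$. CG minimizes $\|p(A)u\|_A$ over the polynomials in (8), so its relative energy converges in probability to the same value. That energy is bounded by $\|u\|_A^2/\sigma^2$, which is uniformly integrable, so the expectations converge too.

For part 2, let $\Pi$ project $A$-orthogonally onto $S$. The condition $L_0\le1$ gives $\mathbb E\|\Psi-\Pi u\|_A^2\le\mathbb E\|\Pi u\|_A^2\le d_N$. The size therefore tends to zero, and $r_0^TA^ir_0/N\to\frac1\pi\int_0^\pi x^i\,d\vartheta$ in probability. By symmetry and induction, every $\beta_j$ tends to $(\kappa+1)/2$. The claim follows because $\|e_0\|_A^2/\sigma^2$ is uniformly integrable.

In part 3, the error polynomial is $(1-2x/(\kappa+1))^k$. Lemma 5 gives the lower bound, and the zero guess attains it in the limit. $\square$

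## C Proof of the upper bound in Theorem 3

To reduce the size, we make the solver use each pair of nodes many times.

**Lemma 6.** *Let the spectrum of $A$ lie in $[1,\kappa]$, and let $a_1,a_1',\dots,a_n,a_n'$ be eigenvalues at pairwise distance at least $h\in(0,1]$. For integers $1\le m_i\le m$ and $0<\eta\le1$, put*

$$p=\prod_i\big[(1-x/a_i)(1-x/a_i')\big]^{m_i},\quad K=\deg p,\quad \ell=\log\frac{6\kappa}h,\quad G=10K^2\ell+\log\frac1\eta.$$

*There is a vector $z$ with $\log\|z\|\le(80m)^{n+1}G$ such that, for every $\|f\|\le1$, the run with $r_0=f+z$ satisfies $\|r_K-p(A)f\|\le\eta$.*

*Proof.* Let $v_i,v_i'$ be corresponding unit eigenvectors. Put $G_i=(80m)^{n+1-i}G$ and

$$z=\sum_{i\le n}\Big(e^{(2m_i-1/2)G_i}v_i+e^{(2m_i-3/2)G_i}v_i'\Big).$$

The bound on $\|z\|$ is immediate, and $10K^2\ell\le G_i/80$ for $i\le n$. Divide the run into stages. Stage $i$ has $2m_i$ steps, whose *targets* are $a_i$ and $a_i'$ alternately. We prove two claims by induction on $i$.

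- Each node of stage $i$ is within $e^{-G_i/2}\le h/2$ of its target.
- From the end of stage $i$ until step $K$, the coefficients of $v_i,v_i'$ in the residual have modulus at most $e^{-G_i/4}$.

Any step multiplies each eigenvector coefficient by a factor of modulus at most $\kappa$. If its node is within $h/2$ of its target, the factor at every other target has modulus at least $h/(2\kappa)$. During stage $i$, the part of the residual orthogonal to $v_i,v_i'$ therefore has norm at most

$$\kappa^K(1+2ne^{2mG_{i+1}})+2n\le R:=e^{G_i/20}.$$

At step $j$ of the stage, $0\le j<2m_i$, let $e^{x_j}$ and $e^{y_j}$ be the moduli of the coefficients at the current target $a$ and at its partner. We show that

$$\big|x_j-(2m_i-j-\tfrac12)G_i\big|\le10K^2\ell,\qquad \big|y_j-(2m_i-j-\tfrac32)G_i\big|\le10K^2\ell. \tag{9}$$

At $j=0$ both errors are at most $K\ell$. Suppose (9) holds through some $j\le2m_i-2$. Then $x_j\ge y_j$ and $\kappa R^2\le he^{2y_j}/2$. The Rayleigh quotient $\beta$ therefore satisfies

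$$\tfrac h6\,e^{2y_j-2x_j}\le|\beta-a|\le2\kappa\,e^{2y_j-2x_j}\le e^{-G_i/2}.$$

It follows that $|x_{j+1}-y_j|\le\ell$ and $|y_{j+1}-2y_j+x_j|\le\ell$. So $x_j-y_j$ changes by at most $2\ell$ per step and stays within $4K\ell$ of $G_i$. Consequently $x_j$ decreases by $G_i$ per step, with error at most $5K\ell$. Summing these errors proves (9) for $j+1$.

At the last step of the stage, (9) gives $x_j\ge0.48G_i$ and $y_j\le-0.48G_i$. Thus

$$|\beta-a|\le2\kappa R^2e^{-2x_j}\le e^{-G_i/2}.$$

The two new coefficients have modulus at most $2\kappa R^2e^{-x_j}$ and $\kappa e^{y_j}$. Even after multiplication by $\kappa^K$, both are at most $e^{-G_i/4}$. This proves the two claims.

Finally, $p$ vanishes at all targets, and $|p_K-p|\le K\kappa^Ke^{-G_n/2}$ on $[1,\kappa]$. Hence

$$\|r_K-p(A)f\|\le Ke^{-G_n/4}+K\kappa^Ke^{-G_n/2}\le\eta.\qquad\square$$

*Proof of the upper bound.* Put $\alpha=k/\Lambda$ and $m=\lceil C_0\alpha\log(2+\alpha)\rceil$, where $C_0\ge1$ will depend only on $\kappa$. If $m>\lfloor k/2\rfloor$, then $k\le2C_0H+2$. The zero guess, whose loss is at most one, then suffices.

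Otherwise $m\le C_0H+1$. Write $\lfloor k/2\rfloor=mn+\varrho$ with $n\ge1$ and $0\le\varrho<m$. The polynomial

$$Q_{2n}^{\,m-\varrho}\,Q_{2n+2}^{\,\varrho}$$

has degree $K=2\lfloor k/2\rfloor$ and modulus at most $2^m\gamma^K$ on $[1,\kappa]$. The angles of the zeros of $Q_{2n}$ and $Q_{2n+2}$ are integer multiples of $\pi/(4n(n+1))$. The integers have opposite parity for the two polynomials. So the distinct zeros are at least $c/k^4$ apart, and they form at most $2n+1$ pairs, with equal multiplicity at most $m$ within each pair.

Move each zero to the nearest eigenvalue. For large $N$, this at most halves the separation and at most doubles the bound on the polynomial. Apply Lemma 6 with $\eta=\gamma^k$, and take $\Psi=-2\sqrt N A^{-1}z$. Steepest descent is homogeneous and $\sigma^2\ge N/\kappa$. So on the event $\|f\|\le2\sqrt N$,

$$\|e_k\|_A^2/\sigma^2\le\|r_K\|^2/\sigma^2\le C4^m\gamma^{2k}.$$

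The complementary event contributes $o(1)$ as $N\to\infty$, because $\|e_k\|_A\le\|e_0\|_A$. This gives the loss in (3).

The size is at most $2\sqrt\kappa\|z\|$, whose logarithm is at most $Ck^3(80m)^{2n+2}$. Since $k\le4mn$, the size is at most $\exp\exp(Ck\log(2m)/m)$, with $C$ independent of $C_0$. From $2m\le2C_0(2+\alpha)^2$ we get

$$\frac m{\log(2m)}\ge\frac{C_0\,\alpha}{2+2\log(2C_0)}.$$

A sufficiently large $C_0$ makes the size at most $M$. $\square$

## D Proof of the lower bound in Theorem 3

### D.1 Reduction to one run

Put $E_j=\|e_j\|_A^2/\sigma^2$. Call a run *regular* if

$$E_0\le16M^2,\qquad \int p_j^2\,d\mu\le2E_j\quad(0\le j\le k). \tag{10}$$

By Lemma 5 and Markov's inequality, for large $N$ every admissible meta-solver gives a regular run with probability at least $1/2$. By (7) and Jensen's inequality, such a run has $2E_j\ge\gamma^{2j}$. In particular, no residual vanishes.

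Fix a regular run and rescale so that $\sigma=1$. Then $E_j\le\|r_j\|^2\le\kappa E_j$. Define $\xi\ge1$ by

$$2E_k=\gamma^{2k}e^{2\xi-2}.$$

It suffices to prove $\xi\ge cH$. Let $V=\log|p_k|-k\log\gamma$. Since $\int V\,d\mu=0$ by (7), Jensen's inequality gives

$$\int|V|\,d\mu=2\int V^+d\mu\le\log\Big(1+\int e^{2V}d\mu\Big)\le2\xi. \tag{11}$$

Normalize the spectrum to $[0,1]$ by setting

$$B=\frac{A-I}{\kappa-1},\quad y=\frac{x-1}{\kappa-1},\quad b_j=\frac{\beta_j-1}{\kappa-1},\quad q_j=\frac{(-1)^jr_j}{\|r_j\|},\quad s_j=\|(B-b_j)q_j\|.$$

Thus $b_j$ and $s_j^2$ are the mean and variance of the spectral measure of $q_j$. From (1),

$$(B-b_j)q_j=s_jq_{j+1},\qquad q_j\perp q_{j+1},\qquad \frac{|p_j|}{\|r_j\|}=\frac1{\|r_0\|}\prod_{i<j}\frac{|y-b_i|}{s_i}. \tag{12}$$

The monotonicity in the next lemma is due to Akaike (1959). Its inner product identity is also standard; see Afanasjew et al. (2008).

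**Lemma 7.** *We have $\langle q_{j+2},q_j\rangle=s_j/s_{j+1}$, and hence $s_j\le s_{j+1}$. Moreover,*

$$|b_{j+2}-b_j|\le\frac{s_{j+2}^2-s_j^2}{2s_j}. \tag{13}$$

*Proof.* By (12) and the symmetry of $B$,

$$s_{j+1}\langle q_{j+2},q_j\rangle=s_j,\qquad s_{j+2}\langle q_{j+3},q_j\rangle=(b_j-b_{j+2})\,s_j/s_{j+1}.$$

The projections of $q_j$ and $q_{j+3}$ onto $\operatorname{span}(q_{j+1},q_{j+2})$ are multiples of $q_{j+2}$ and $q_{j+1}$ respectively, so they are orthogonal. Applying Cauchy–Schwarz to the remaining parts gives

$$|\langle q_{j+3},q_j\rangle|^2\le(1-s_j^2/s_{j+1}^2)(1-s_{j+1}^2/s_{j+2}^2).$$

Thus $s_j^2(b_{j+2}-b_j)^2\le(s_{j+1}^2-s_j^2)(s_{j+2}^2-s_{j+1}^2)$, and the arithmetic–geometric mean inequality gives (13). $\square$

Let $s_*=10^{-8}$. Call an index $j<k$ *early* if $s_j\le s_*$, and *late* otherwise. All early indices precede all late ones.

### D.2 Few indices are late

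**Lemma 8.** *The number $n_0$ of late indices is at most $C\xi$.*

*Proof.* Put $h=(s_*/e)^4$ and $T=\lceil1/(s_*h)\rceil$. We may assume $n_0\ge2^{T+1}$, since $\xi\ge1$. By (13), the sum of $|b_{j+2}-b_j|$ over late $j<k-2$ is at most $1/s_*$.

Consider the disjoint windows $\{k-n,\dots,k-n/2-1\}$, where $n$ ranges over the $T$ largest powers of two not exceeding $n_0$. In one of them, the sum over pairs $j,j+2$ inside the window is at most $h$. For this $n\ge2^{-T}n_0$, at least $n/4$ of the last $n$ nodes $b_i$ lie in an interval $I\subset[0,1]$ of length $h$.

For $y\in I$ we have $\prod_{i=k-n}^{k-1}|y-b_i|/s_i\le h^{n/4}s_*^{-n}=e^{-n}$. So (12) and (10) give

$$e^{2n}\int_Ip_k^2\,d\mu\le\frac{\|r_k\|^2}{\|r_{k-n}\|^2}\int p_{k-n}^2\,d\mu\le2\kappa E_k\le\kappa\gamma^{2k}e^{2\xi}.$$

Here $\mu$ is expressed in the variable $y$. On the other hand, Jensen's inequality and (11) give

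$$\int_Ip_k^2\,d\mu\ge\gamma^{2k}\mu(I)e^{-4\xi/\mu(I)},\qquad \mu(I)\ge\frac h{2\sqrt\kappa}.$$

Thus $n\le C\xi$, and the lemma follows. $\square$

### D.3 Most early nodes lie in few intervals

Assume that early indices exist. For these indices put $g_j=\log(1/s_j)>18$, a nonincreasing sequence, and set

$$I_j=(b_j-\sqrt{s_j},\ b_j+\sqrt{s_j}),\qquad U=\bigcup_{j\text{ early}}I_j.$$

The *label* of $j$ is the connected component of $U$ that contains $b_j$.

**Lemma 9.** *The set $U$ has length less than $10^{-3}$. Moreover, suppose $j'\ge j+2$ is early and none of $j+2,\dots,j'$ has the label of $j$. Then*

$$g_j\ge\frac{j'-j+3}{4}\,g_{j'}. \tag{14}$$

*Proof.* Let $j+2$ be early and put $\Delta=\sqrt{s_{j+2}}-\sqrt{s_j}$. If $s_{j+2}\ge4s_j$, then $|I_{j+2}|\le4\Delta$. Otherwise (13) gives $|b_{j+2}-b_j|\le\frac52(s_{j+2}-s_j)\le\Delta$, so $|I_{j+2}\setminus I_j|\le3\Delta$. Telescoping over each parity yields $|U|\le8\sqrt{s_*}<10^{-3}$.

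For (14), let $P$ be the spectral projector of $B$ onto $\{|y-b_j|\le2s_{j+1}\}$. Chebyshev's inequality gives $\|(I-P)q_j\|\le s_j/(2s_{j+1})$. Since $\langle q_{j+2},q_j\rangle=s_j/s_{j+1}$, it follows that

$$\|Pq_{j+2}\|\ge\frac{s_j}{2s_{j+1}}.$$

This is the component left behind near $b_j$. For $j+2\le i\le j'$ and $|y-b_j|\le2s_{j+1}$, the assumption on labels gives $|y-b_i|\ge\sqrt{s_i}-2s_{j+1}\ge\sqrt{s_i}/2$. By (12),

$$1\ge\|Pq_{j'+1}\|\ge\frac{s_j}{2s_{j+1}}\prod_{i=j+2}^{j'}\frac1{2\sqrt{s_i}}.$$

Taking logarithms and using $g_i>18$, we obtain $g_j\ge g_{j+1}+\frac14\sum_{i=j+2}^{j'}g_i$. This implies (14). $\square$

**Lemma 10.** *Let $\Lambda_0=\log g_0$, and let $t\ge8$ be an integer. After at most $11t\Lambda_0$ early indices are discarded, the remaining ones carry at most $2+2\Lambda_0/\log(t/4)$ labels.*

*Proof.* Call $j$ a *switch* if $j+2$ is early and has a different label. By (14), a switch satisfies $g_j\ge\frac54g_{j+2}$. There are therefore at most $2\Lambda_0/\log\frac54\le9\Lambda_0$ switches.

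Divide the early indices into *epochs*, on each of which $\lfloor\log g_j/\log(t/4)\rfloor$ is constant. Epochs are intervals, and their number is at most $1+\Lambda_0/\log(t/4)\le2\Lambda_0$. Within an epoch, any two values of $g$ have ratio less than $t/4$.

Call $t$ consecutive indices of an epoch a *quiet window* if none is a switch. A quiet window carries at most two labels. We claim that every earlier index of the epoch has one of these labels. Otherwise, let $j$ be the last exception before the window, and let $j'$ be the end of the window. Then (14) gives $g_j>(t/4)g_{j'}$, a contradiction.

In each epoch, discard the indices after its last quiet window, or all indices if it has none. The discarded part contains no quiet window, so its length is at most $t(1+\nu)$, where $\nu$ is its number of switches. In total we discard at most $11t\Lambda_0$ indices, and each epoch retains at most two labels. $\square$

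### D.4 Concentrated nodes give a large loss

The next lemma is a discrepancy estimate in the manner of Erdős & Turán (1950).

**Lemma 11.** *Suppose at least $k/2$ of the nodes $b_j$, $j<k$, lie in $m$ intervals of total length at most $10^{-3}$. Then $\xi\ge ck/m$.*

*Proof.* Write $y=(1-\cos\vartheta)/2$, and let $\vartheta_j$ be the angle of $b_j$. The intervals correspond to a symmetric set of at most $2m$ arcs on the circle, of normalized measure at most $\frac4\pi\arcsin\sqrt{5\cdot10^{-4}}<0.03$. Its neighborhood $F$ of radius $\delta=1/(10m)$ has normalized measure less than $1/8$.

Let $\psi=\psi_0+\sum_{n\ge1}\psi_n\cos n\vartheta$ be the harmonic extension of $1_F$, evaluated at radius $\rho=1-\delta/(4\pi)$. Then $\psi\ge0$ and $\psi_0\le1/8$. The Poisson kernel has mass at most $\pi(1-\rho)/\delta=1/4$ outside $[-\delta,\delta]$. Hence $\psi(\vartheta_j)\ge3/4$ for at least $k/2$ indices.

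The function $\chi=\sum_nn\psi_n\cos n\vartheta$ is $\rho$ times the radial derivative of the extension. The gradient estimate for bounded harmonic functions gives $|\chi|\le2/(1-\rho)=80\pi m$. By (6), (11) and $d\vartheta/\pi\le\sqrt\kappa\,d\mu$,

$$\frac k4\le\sum_{j<k}\big(\psi(\vartheta_j)-\psi_0\big)=-\frac1\pi\int_0^\pi V\chi\,d\vartheta\le160\pi\sqrt\kappa\,m\,\xi.\qquad\square$$

*Proof of the lower bound.* If $n_0>k/4$, Lemma 8 gives $\xi\ge ck\ge cH$. So assume $n_0\le k/4$. By (1) and (10),

$$\gamma^2/2\le\|r_1\|^2\le\kappa^2s_0^2\|r_0\|^2\le16\kappa^3M^2s_0^2.$$

Therefore $\Lambda_0\le C_1\Lambda$ for some $C_1=C_1(\kappa)$. Take $t=\lfloor k/(44C_1\Lambda)\rfloor$.

If $t<8$, then $H$ is bounded by a constant, and $\xi\ge1$ suffices. If $t\ge8$, Lemma 10 discards at most $k/4$ indices. At least $k/2$ nodes then lie in at most $2+2C_1\Lambda/\log(t/4)$ components of $U$. Lemmas 9 and 11 give

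$$\xi\ge c\min\Big\{k,\ \frac k\Lambda\log\frac t4\Big\}.$$

Since $\log(t/4)\ge c\log(2+k/\Lambda)$ for $t\ge8$, we obtain $\xi\ge cH$. This completes the proof of Theorem 3. $\square$

## E Proof of Theorem 4

Put $\ell=\log(1/\varepsilon)\ge\log100$ and $n=\lceil3\log(M/\varepsilon)\rceil$. By the hypothesis and Section D.1, there is a regular run with $E_k\le3\varepsilon^2$. For this run,

$$\tfrac12\log\int p_k^2\,d\mu\le\tfrac12\log6-\ell\le-0.8\,\ell. \tag{15}$$

We first show that only the first $n$ steps can be long. By (6), $\frac1\pi\int_0^\pi\log|y-b_i|\,d\vartheta=-\log4$. Jensen's inequality, (12) and (10) give, for $1\le j<k$,

$$\kappa^{-1/2}16^{-j}\le\int\prod_{i<j}(y-b_i)^2d\mu\le2\|r_0\|^2s_j^{2j}\le32\kappa M^2s_j^{2j}.$$

Since $\log(32\kappa^{3/2}M^2)\le n$, we have $s_j^2\ge1/(16e)>1/44$ for $j\ge n$. The variance of a measure on $[0,1]$ is at most its mean. Hence $\beta_j\ge\kappa/44$ for $n\le j<k$.

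Let $X=(8n/\ell)^2\ge576$. Define $\mu_X$ and $\gamma_X$ as $\mu$ and $\gamma$, with $X$ in place of $\kappa$. Then $\log(1/\gamma_X)\le3/\sqrt X$, and likewise $\log(1/\gamma)\le3/\sqrt\kappa$.

If $X>\kappa/88$, then (7) and (15) give $k\ge\sqrt\kappa\,\ell/4\ge c\kappa\ell^2/n$.

If $X\le\kappa/88$, then on $[1,X]$ we have

$$\frac{d\mu}{d\mu_X}\ge(1-x/X)^{1/2},\qquad \log(1-x/\beta_j)\ge-\frac{88x}\kappa\quad(n\le j<k).$$

Also $\int x\,d\mu_X=\sqrt X$. Apply Jensen's inequality for $\mu_X$. Use (7), with its extension to nodes beyond $X$, for the nodes with $j<n$ and for the factor $1-x/X$. This gives

$$-0.8\,\ell\ge\int\Big(\log|p_k|+\tfrac14\log(1-x/X)\Big)d\mu_X\ge-\frac{3(n+1/4)}{\sqrt X}-\frac{88k\sqrt X}{\kappa}.$$

Since $3(n+1/4)/\sqrt X\le\ell/2$, we again get $k\ge c\kappa\ell^2/n$. As $n\le4\log(M/\varepsilon)$, the theorem follows. $\square$
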